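# Limits of greedy approximations for spanning trees and covers with submodular cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Wan, Du, Pardalos and Wu derived a $2H(\Delta)$-approximation for min-power spanning tree from a greedy bound for submodular cover with submodular cost. We determine how far this extends when each of the $n$ nodes pays a polymatroid cost that is at most $r$ times its power. For nondecreasing, efficiently computable $r\le n^{1/2-\delta}$, with $\delta>0$ fixed, a greedy algorithm has ratio $(1+o(1))\,r\ln(n/r^2)$. No polynomial-time value-oracle algorithm has a smaller leading constant unless NP = RP. For constant $r$, lowering it is NP-hard even for explicit coverage costs. With no bound on $r$, the best randomized polynomial-time ratio in the value-oracle model is $\Theta(\sqrt{n/\log n})$. For constant curvature, the same construction gives asymptotically tight NP-hardness for integral submodular cover. It also gives the exact threshold for fractional submodular cover when greedy gains are at least their costs.

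**Keywords** Hardness of approximation · Minimum submodular cover · Power assignment

## 1 Introduction

Let $E$ be a finite set. A function $f$ on $2^E$ is a *polymatroid function* if it is increasing, $f(\emptyset)=0$, and
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$$
for all $X,Y\subseteq E$. Write $\Delta_xf(X)=f(X\cup\{x\})-f(X)$. A basic example is a *coverage function*: each element uses some resources of nonnegative weight, and $f(X)$ is the total weight of the resources used by $X$. It is *explicit* if these data are listed in the input. Other functions are given by value oracles that return rationals of polynomial length. A randomized algorithm must attain its ratio with probability at least $2/3$.

For polymatroid functions $f$ and $c$, *Minimum Submodular Cover with Submodular Cost* (MSC/SC) asks for
$$opt=\min\{c(X): f(X)=f(E)\}.$$
The greedy algorithm GSC repeatedly adds an element $x$ maximizing $\Delta_xf(X)/c(x)$. The *curvature* $\rho$ is the least value of $\sum_{x\in S}c(x)/c(S)$ over optimal covers $S$.

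Extending Wolsey [20], Wan, Du, Pardalos and Wu [19] proved two bounds for GSC. If $f$ is integer-valued, the ratio is at most $\rho H(\gamma)$, where $\gamma=\max_x f(x)$ and $H$ is the harmonic number. If $f$ is fractional and every selected element gains at least its cost, the ratio is at most $1+\rho\ln(f(E)/opt)$.

Their application is a special case of the following problem, which we call *Spanning Tree with Submodular Node Costs* (ST/SNC). The input is a connected simple graph with $n\ge3$ nodes and degrees at most $\Delta<n$. Each node $v$ has a polymatroid function $c_v$ on the set $E_v$ of its incident edges. We seek a spanning tree $T$ minimizing
$$c(T)=\sum_v c_v(T\cap E_v).$$
The instance has *width* at most $r$ if
$$c_v(X)\le r\max_{e\in X}c_v(e)\qquad\text{for all } v \text{ and all nonempty } X\subseteq E_v.$$

Width 1 is the min-power spanning tree problem with asymmetric weights. For it, [19] obtains the ratio $2H(\Delta)$ by taking the stars as the ground set, which makes the curvature at most 2. This curvature bound holds for every width. Only the search for a best star uses the special form of power costs. It is therefore natural to ask what becomes of the ratio as the width grows.

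Replacing each cost by the corresponding power gives the ratio $2rH(\Delta)$ from [19], or about $1.35\,r\ln n$ through node-weighted Steiner trees [2]. Polymatroids on the edges at each node are familiar from polymatroidal networks [3]. Facility location with submodular facility costs has a logarithmic approximation [17]; see [6] for recent oracle lower bounds. If the cost of a spanning tree is an arbitrary polymatroid function of all its edges, then polynomially many queries cannot give the ratio $n^{1-\varepsilon}$ [9].

The lower bounds we know for MSC/SC give either the logarithm [5, 7, 18] or the loss caused by the submodular cost [12, 16]. We show that the two losses multiply. There are three results.

1. For ST/SNC with nondecreasing, efficiently computable width bound $r\le n^{1/2-\delta}$, the value-oracle threshold is $r\ln(n/r^2)$, including the leading constant, unless NP = RP. For constant $r$ the lower bound holds for explicit coverage costs unless P = NP. For unrestricted width, the randomized value-oracle threshold is $\Theta(\sqrt{\Delta/\log n})$ whenever $\Delta\ge\ln^2n$. This is the main result (Theorems 3.1 and 4.1).
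2. For fixed $\rho$ and large fixed $\gamma$, the ratio $\rho H(\gamma)$ is optimal up to an additive $O(\rho\ln\ln\gamma)$ on explicit inputs, unless P = NP (Theorem 2.1).
3. Suppose that $f(E)/opt\le\theta$, where $\theta\ge\rho$ are fixed. Under the gain hypothesis of [19], the fractional bound improves to $\rho(1+\ln(\theta/\rho))$, and no further unless P = NP (Theorem 5.1).

## 2 Integral submodular cover

This section introduces the product construction used throughout, and applies it to the bound $\rho H(\gamma)$.

**Theorem 2.1** *There is an absolute constant $C$ such that, for every rational $\rho\ge1$ and every sufficiently large integer $\gamma$, approximating MSC/SC within $\rho(\ln\gamma-C\ln\ln\gamma)$ is NP-hard. This holds when $f$ and $c$ are explicit coverage functions, $f$ is integer-valued with singleton values at most $\gamma$, and*
$$\sum_{x\in X}c(x)\le\rho\,c(X)\qquad\text{for all }X\subseteq E.\tag{1}$$

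A *selector* is a finite set $O$ of *options*, partitioned into nonempty groups $O_1,\dots,O_K$, together with positive numbers $p_1,\dots,p_K$ of sum 1. For $Y\subseteq O$, let $p(Y)$ be the sum of $p_i$ over the groups that meet $Y$. A *transversal* contains exactly one option from each group. A polymatroid function $g$ on $2^O$ is

- *$\eta$-cheap* if $g(R)\le\eta$ for some transversal $R$;
- *$\eta$-stiff* if $g(Y)\ge p(Y)-\eta$ for all $Y\subseteq O$.

**Lemma 2.2** *For each fixed $\eta>0$, a 3SAT formula can be mapped in polynomial time to a selector and two explicit coverage functions $g,h$ on it, with $g(o)\le p_i$ for $o\in O_i$ and $h(O)\le1$. Both functions are $\eta$-cheap if the formula is satisfiable, and both are $\eta$-stiff otherwise.*

*Proof* We use the hardness of LABEL COVER [1, 15]. For each $\xi>0$, there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to bipartite graphs without isolated nodes, with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e$ if $\pi_e$ maps the label of its left end to that of its right end. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\xi$ of the edges.

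Fix an integer $q\ge\max\{2,1/\eta\}$, and take $D=q^2$ and $\xi=q^{-3}$. Number the left nodes $1,\dots,K$. Let $O_i=\{i\}\times\Sigma$, and let $p_i$ be the fraction of edges incident with $i$.

As in the multi-prover reduction of Feige [7], we compare several edges at once. Choose a right node with probability proportional to its degree, and then $D$ independent uniform edges $\omega=(e_1,\dots,e_D)$ at that node. Each $e_t$ is a uniform edge of the graph. Let $i_t$ be its left end, and define
$$\Lambda_\omega(Y)=\{\pi_{e_t}(a): 1\le t\le D,\ (i_t,a)\in Y\},$$
$$g(Y)=\frac{\mathbb E\,|\Lambda_\omega(Y)|}{D},\qquad h(Y)=\mathbb E\left[1-(1-1/q)^{|\Lambda_\omega(Y)|}\right].$$

Both are coverage functions of polynomial size. For $g$, the resources are the pairs $(\omega,b)$ with $b\in\Sigma$, of weight $\Pr(\omega)/D$. An option $o$ uses $(\omega,b)$ if $b\in\Lambda_\omega(\{o\})$. For $h$, the resources are the pairs $(\omega,z)$ with $z\in\{1,\dots,q\}^\Sigma$, of weight $\Pr(\omega)q^{-|\Sigma|}$. An option $o$ uses $(\omega,z)$ if $z_b=1$ for some $b\in\Lambda_\omega(\{o\})$.

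Clearly $h(O)\le1$. The expected number of positions $t$ with $i_t=i$ is $Dp_i$, so $g(o)\le p_i$ for $o\in O_i$.

A labeling that satisfies all edges gives a transversal $R$ with $|\Lambda_\omega(R)|=1$ for every $\omega$. Then $g(R)=1/D$ and $h(R)=1/q$, so both functions are $\eta$-cheap.

Now let the formula be unsatisfiable. By monotonicity, it suffices to consider a set $Y$ with at most one option in each group. Extend it to a labeling of all left nodes. At a given right node, let $P(b)$ be the fraction of its edges that project to $b$. Two distinct positions of $\omega$ have equal projections with probability
$$\mathbb E\sum_bP(b)^2\le\mathbb E\max_bP(b)\le\xi,$$
because each right node could be given its most frequent label. Moreover, $|\Lambda_\omega(Y)|$ is at least the number of positions whose group meets $Y$, minus the number of pairs of positions with equal projections. Hence
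$$g(Y)\ge p(Y)-\frac{D\xi}{2}=p(Y)-\frac1{2q}.$$
Since $|\Lambda_\omega(Y)|\le D$, the concavity of $1-(1-1/q)^x$ gives
$$h(Y)\ge(1-e^{-q})\,g(Y)\ge g(Y)-e^{-q}\ge p(Y)-\frac1q .$$
So both functions are $\eta$-stiff. □

The second factor of the product is a SET COVER instance $(U,\mathcal S)$, whose minimum cover size is denoted by $\tau$. A solution will choose a set $Y_S\subseteq O$ for each $S\in\mathcal S$. Writing $\mathcal C_i=\{S:Y_S\cap O_i\ne\emptyset\}$, we have
$$\sum_{S\in\mathcal S}p(Y_S)=\sum_{i=1}^Kp_i|\mathcal C_i|.\tag{2}$$

*Proof of Theorem 2.1* We use the gap reduction for bounded-degree dominating set of Chlebík and Chlebíková [4], which builds on Trevisan [18]. In terms of closed neighborhoods, it says the following for an absolute constant $C_0$ and all large $\gamma$. A formula can be mapped in polynomial time to $(U,\mathcal S)$ and $k$, with $|\mathcal S|=|U|$ and all sets of size at most $\gamma$. If the formula is satisfiable then $\tau\le k$, and otherwise $\tau>k(\ln\gamma-C_0\ln\ln\gamma)$.

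Apply Lemma 2.2 to the same formula, with $\eta$ to be fixed below. Let $E=\mathcal S\times O$. For $o\in O_i$, the element $(S,o)$ covers the pairs $(u,i)$ with $u\in S$. Let $f(X)$ count the pairs covered by $X$. Put
$$Y_S=\{o:(S,o)\in X\},\qquad w(Y)=\sum_ip_i|Y\cap O_i|,$$
and define
$$c(X)=\sum_{S\in\mathcal S}\bigl(w(Y_S)+(\rho-1)g(Y_S)\bigr).$$
As $g(o)\le w(o)$, we have $\sum_{x\in X}c(x)\le\rho\sum_Sw(Y_S)\le\rho\,c(X)$. This is (1).

If the formula is satisfiable, the product of a minimum set cover and a cheap transversal covers all pairs. So
$$opt\le(1+\rho\eta)k.\tag{3}$$
If it is unsatisfiable, then stiffness, the inequality $w\ge p$ and (2) show that every $X$ satisfies
$$c(X)\ge\rho\sum_ip_i|\mathcal C_i|-\rho\eta|\mathcal S|.\tag{4}$$

When $X$ covers all pairs, each $\mathcal C_i$ covers $U$. Also $|\mathcal S|=|U|\le\gamma\tau$. With $\eta=1/(\rho\gamma^2)$, the two cases therefore give $opt\le(1+1/\gamma)k$ and $opt\ge(1-1/\gamma)\rho\tau$. This proves the theorem with $C=C_0+1$. □

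## 3 Spanning tree with submodular node costs

In this section, the product is realized by a graph in which one node for each set carries a copy of the selector.

**Theorem 3.1** *Fix $0<\varepsilon<1$. The following hold for ST/SNC.*

*(a) For each fixed rational $r\ge1$, attaining the ratio $(1-\varepsilon)\,r\ln n$ on instances of width at most $r$ is NP-hard, even with explicit coverage costs.*

*(b) Let $r=r(n)\ge1$ be rational, nondecreasing and computable in time polynomial in $n$. Suppose that $r\le n^{1/2-\delta}$ for a fixed $\delta>0$ and all large $n$. Unless NP = RP, no randomized polynomial-time value-oracle algorithm has ratio $(1-\varepsilon)\,r\ln(n/r^2)$ on instances of width at most $r$.*

*(c) For unrestricted width and fixed $a\ge1$, every randomized algorithm making at most $n^a$ value queries has ratio $\Omega(\sqrt{\Delta/\log n})$. The implied constant depends only on $a$.*

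By (a), the guarantee $2H(\Delta)$ is NP-hard to attain for every fixed width above 2, although the stars still have curvature at most 2. The complexity assumption in (b) is needed: with unlimited time, one can query the singletons and solve the power instance exactly, which gives the ratio $r$.

We first describe the graph. Take a SET COVER instance $(U,\mathcal S)$, a selector, and a polymatroid function $h$ with $h(O)\le1$. There is a *hub* $v_S$ for each $S\in\mathcal S$, and a *port* $(u,o)$ for each $u\in U$ and $o\in O$. The edges are of two kinds.

- The *free* edges form one path through all hubs and, for each $u$ and $i$, one path through the ports in $\{u\}\times O_i$.
- A *paid* edge joins $v_S$ to $(u,o)$ whenever $u\in S$.

Ports have cost zero. For a set $X$ of edges at a hub, let $Y(X)$ be the set of options $o$ such that $X$ contains an edge to some port $(u,o)$. The cost of $X$ at the hub is
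$$\begin{cases}0,&Y(X)=\emptyset,\\ 1+(r-1)\,h(Y(X)),&\text{otherwise.}\end{cases}$$

This is a polymatroid function of $Y(X)$. It is also one of $X$, because $Y(X\cup X')=Y(X)\cup Y(X')$ and $Y(X\cap X')\subseteq Y(X)\cap Y(X')$. It is an explicit coverage function whenever $h$ is. At a hub, every paid edge costs at least 1 and no set costs more than $r$, so the width is at most $r$. The graph has $|\mathcal S|+|U||O|$ nodes. This number can be increased at will by adding copies of the empty set to $\mathcal S$.

**Lemma 3.2** *Let $r\eta\le\varepsilon<1$. If $h$ is $\eta$-cheap, then $opt\le(1+\varepsilon)\tau$. If $h$ is $\eta$-stiff, then $opt\ge(1-\varepsilon)\,r\tau$.*

*Proof* Let $R$ be a cheap transversal, and fix a minimum set cover. For each $u$, choose a set $S\ni u$ from this cover, and join $v_S$ to the ports in $\{u\}\times R$. Together with the free edges, this gives a spanning tree. At most $\tau$ hubs pay, and each pays at most $1+\varepsilon$.

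Next, let $h$ be stiff and let $T$ be any spanning tree. Put $Y_S=Y(T\cap E_{v_S})$. A paid edge of $T$ leaves each path $\{u\}\times O_i$, so each $\mathcal C_i$ covers $U$. A hub with $Y_S\neq\emptyset$ pays at least
$$1+(r-1)p(Y_S)-\varepsilon\ \ge\ (1-\varepsilon)\bigl(1+(r-1)p(Y_S)\bigr)\ \ge\ (1-\varepsilon)\,r\,p(Y_S).$$
Summing over the hubs and applying (2) gives $c(T)\ge(1-\varepsilon)r\tau$. □

For growing $r$, we need a selector with only about $r^2$ options. The next lemma adapts the hidden-set functions of Svitkina and Fleischer [16] to transversals.

**Lemma 3.3** *Let $\beta\le K$ and $M\ge6K/\beta$ be positive integers. Take $K$ groups of $M$ options each, with $p_i=1/K$, and a uniformly random transversal $R$. Define*
$$h_0(Y)=\frac{\min\{|Y|,K\}}K,\qquad h_R(Y)=\frac{\min\{|Y|,\ |Y\setminus R|+\beta,\ K\}}K .$$
*Both are polymatroid functions bounded by 1. The first is $0$-stiff and the second is $(\beta/K)$-cheap. A procedure that is independent of $R$ and makes at most $Q$ queries to $h_0$ would receive the same answers from $h_R$ with probability at least $1-Q2^{-\beta}$.*

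*Proof* The function $Kh_0$ is the rank function of a uniform matroid. To obtain $Kh_R$, take the direct sum of the free matroid on $O\setminus R$ and the uniform matroid of rank $\beta$ on $R$, and truncate it to rank $K$. A set $Y$ meets at most $\min\{|Y|,K\}$ groups, and $h_R(R)=\beta/K$. This proves all but the last assertion.

Fix $Y$, and fix $Y'\subseteq Y$ of size $\min\{|Y|,K\}$. If $|Y'\cap R|\le\beta$, then
$$h_0(Y)\ge h_R(Y)\ge h_R(Y')=h_0(Y).$$
This condition fails with probability at most
$$\binom K\beta M^{-\beta}\le\left(\frac{eK}{\beta M}\right)^\beta\le2^{-\beta}.$$
Once the coins of the procedure are fixed, its queries to $h_0$ do not depend on $R$. A union bound over these queries completes the proof. □

*Proof of Theorem 3.1* It suffices to prove (a) and (b) with $5\varepsilon$ in place of $\varepsilon$, for small rational $\varepsilon$.

We use the theorem of Moshkovitz [14] and Dinur and Steurer [5] in the following form. For each fixed $0<\alpha<1$, a formula of size $s$ can be mapped in polynomial time to $(U,\mathcal S)$ and $k$, where $|\mathcal S|\le|U|=N$ and $N\ge s^{1/\alpha}$. If the formula is satisfiable then $\tau\le k$, and otherwise $\tau>(1-\alpha)k\ln N$. The size conditions come from the construction in [14]. There, $U$ is a union of partition systems whose size may be any sufficiently large fixed power of $s$.

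(a) Apply Lemma 2.2 with $\eta=\varepsilon/r$. Then $|O|+1\le s^b$ for a constant $b\ge1$. Apply the SET COVER reduction to the same formula with $\alpha=\varepsilon/b$, and build the graph from $h$. It has $n\le N(|O|+1)\le N^{1+\varepsilon}$ nodes.

By Lemma 3.2, a satisfiable formula gives $opt\le(1+\varepsilon)k$, and an unsatisfiable one gives $opt>(1-\varepsilon)^2rk\ln N$. The quotient of these bounds is at least
$$\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}\,r\ln n\ge(1-4\varepsilon)\,r\ln n .$$

(b) Suppose that an algorithm has ratio $\lambda=(1-5\varepsilon)\,r\ln(n/r^2)$ and takes at most $n^a$ steps, where $a\ge1$. Apply the SET COVER reduction with $\alpha=\varepsilon$ to a large formula. Let $n$ be the least integer with $n/r(n)^2\ge N^{1+\varepsilon}$. It is polynomial in $N$, since $n/r^2\ge n^{2\delta}$ for large $n$. Since $r$ is nondecreasing, the minimality of $n$ gives
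$$N^{1+\varepsilon}\le n/r^2\le2N^{1+\varepsilon}.\tag{5}$$

Use Lemma 3.3 with
$$\beta=\lceil(a+2)\log_2n\rceil,\qquad K=\lceil r\beta/\varepsilon\rceil,\qquad M=\lceil6K/\beta\rceil .$$
The graph has $O(Nr^2\log n)=o(n)$ nodes, and we pad it to exactly $n$ nodes. Run the algorithm on the instance defined by $h_0$, whose queries we can answer in polynomial time. Accept if it returns a spanning tree of cost at most $\lambda(1+\varepsilon)k$.

If the formula is unsatisfiable, every spanning tree costs more than $(1-\varepsilon)^2rk\ln N$ by Lemma 3.2. By (5), this exceeds $\lambda(1+\varepsilon)k$ for large $N$. So we never accept.

If the formula is satisfiable, then for every $R$ the instance defined by $h_R$ has $opt\le(1+\varepsilon)k$. On that instance, the test would accept with probability at least $2/3$. Running the algorithm and evaluating its output takes at most $n^a+n$ queries. By Lemma 3.3, the tests with $h_0$ and with a random $h_R$ agree with probability at least $1-2/n^2$. So we accept with probability at least $1/2$, and 3SAT is in RP.

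(c) This is the argument of [16], carried out at a single hub. Keep the same $\beta$, and let
$$r=\left\lfloor\sqrt{(\Delta-1)/(6\beta)}\right\rfloor,\qquad K=r\beta,\qquad M=6r.$$
Every ratio is at least 1, so we may assume $r\ge2$. Let $U$ have one element, and let $\mathcal S$ consist of $U$ and enough empty sets to give $n$ nodes. Put $v_U$ at an end of the path of hubs. All degrees are then at most $KM+1\le\Delta$.

With $h_0$, every spanning tree costs $r$. With $h_R$, some spanning tree costs less than 2. By Lemma 3.3, there is an $R$ on which the algorithm returns a tree of cost less than $r$ with probability at most $2/n^2$. Its ratio is therefore at least $r/2$. □

## 4 Greedy star algorithm

In this section, we match the bounds of Theorem 3.1 with a greedy algorithm that chooses its stars approximately. An oracle that always loses a factor $r$ would give only $O(r\log\Delta)$. The improvement comes from losing less on stars that are very small or very large.

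**Theorem 4.1** *For width at most $r\le\sqrt\Delta$, ST/SNC has a deterministic polynomial-time algorithm of ratio $(1+\sqrt\Phi)^2$, where*
$$\Phi=r\left(2+\ln\frac{\Delta}{r^2}\right).$$
*For unrestricted width, it has a randomized polynomial-time algorithm of ratio $(1+\sqrt\Phi)^2$, where $\Phi=4H(\Delta)+11\sqrt{\Delta/\ln n}$.*

With $\Delta=n-1$ and $r\le n^{1/2-\delta}$, the first ratio is $(1+o(1))\,r\ln(n/r^2)$. For $\Delta\ge\ln^2n$, the second is $O(\sqrt{\Delta/\log n})$.

Given a spanning forest $F$, a nonempty star $X\subseteq E_v$ is *useful* if $v$ and the leaves of $X$ lie in pairwise different components of $F$. Its *price* is $c(X)/|X|$. The *leaf cost* of its edge $vu$ is $c_u(vu)$.

Let $\varphi$ be a positive nonincreasing function on $\{1,\dots,\Delta\}$. A *$\varphi$-oracle* returns a useful star whose price is at most
$$\varphi(|S|)\,c_v(S)+\max_{vu\in S}c_u(vu)\tag{6}$$
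for every node $v$ and every useful star $S\subseteq E_v$. The algorithm is given in Table 1.

**Table 1** Greedy algorithm for ST/SNC

| Greedy Star Algorithm |
|---|
| $F\leftarrow\emptyset$; |
| While $F$ is not a spanning tree do |
| $\quad$ obtain a useful star $X$ from the $\varphi$-oracle; |
| $\quad F\leftarrow F\cup X$; |
| Output $F$. |

**Lemma 4.2** *If $\sum_{j=1}^\Delta\varphi(j)\le\Phi$, then the output costs at most $(1+\sqrt\Phi)^2\,opt$.*

*Proof* Root an optimal tree. Let $S_v$ be the set of edges from $v$ to its children, and let $a_e$ be the leaf cost of $e\in S_v$. Each node has at most one parent, so, as in [19],
$$\sum_vc_v(S_v)\le opt,\qquad\sum_ea_e\le opt.\tag{7}$$

We maintain a set $L$ of *live* edges of the optimal tree, disjoint from $F$, such that $F\cup L$ is a spanning tree. At first, all its edges are live. When $X$ is chosen, extend the forest $F\cup X$ to a spanning tree by a set $L'\subseteq L\setminus X$. Exactly $|X|$ edges lie in $L\setminus L'$. They die, and each such edge $e$ receives a charge $y_e$ equal to the price of $X$. By subadditivity, the output costs at most the total charge. At all times, any nonempty set of live edges of $S_v$ is a useful star.

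We separate the edges of large leaf cost, in the spirit of the filtering of Lin and Vitter [13]. Fix $v$, a number $0<\zeta<1$, and $t>0$. Let
$$W=\{e\in S_v: y_e>t,\ a_e\le\zeta t\}.$$
Suppose $W\ne\emptyset$, and consider the first iteration in which an edge of $W$ dies. All of $W$ is live at its start, so (6) gives
$$t<\varphi(|W|)\,c_v(S_v)+\zeta t .$$
Since $\varphi$ is nonincreasing, at least $|W|$ indices $j$ satisfy $\varphi(j)c_v(S_v)>(1-\zeta)t$. Hence, whether or not $W$ is empty,
$$|\{e\in S_v:y_e>t\}|\le\left|\left\{e\in S_v:\frac{a_e}\zeta>t\right\}\right|+\left|\left\{j:\frac{\varphi(j)c_v(S_v)}{1-\zeta}>t\right\}\right| .$$
Integrating over $t>0$ yields
$$\sum_{e\in S_v}y_e\le\frac1\zeta\sum_{e\in S_v}a_e+\frac{\Phi}{1-\zeta}\,c_v(S_v).$$
Sum over $v$, apply (7), and take $\zeta=1/(1+\sqrt\Phi)$. □

*Proof of Theorem 4.1* We construct the oracle. Consider each node $v$ and each leaf cost $a$ of an edge from $v$ to another component. Let $A$ be the set of edges from $v$ to other components with leaf cost at most $a$. Divide $A$ into *classes* according to the component of the far end.

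To *thin* a nonempty set $Z\subseteq A$ is to keep one of its edges from each class that it meets. This gives a useful star $X$ of price at most $c_v(Z)/|X|+a$. Over all pairs $(v,a)$, the oracle returns the star of least price among the following candidates.

1. Each single edge of $A$.
2. For each $b\in\{c_v(e):e\in A\}$, a thinning of $\{e\in A:c_v(e)\le b\}$.
3. A thinning of a nonempty set $Z\subseteq A$ minimizing $c_v(Z)/z(Z)$. Here $z$ is the linear function that gives each edge the reciprocal of the size of its class.

The third candidate can be found in polynomial time by submodular minimization [10] and binary search. Indeed, the minimum ratio is below $\lambda$ exactly when $c_v(Z)-\lambda z(Z)$ has a negative minimum.

Let $S\subseteq E_v$ be a useful star with $j$ edges, and let $a$ be its largest leaf cost. Then $S\subseteq A$, and $S$ meets $j$ different classes. Their sizes $m_1,\dots,m_j$ have sum at most $\Delta$. The three kinds of candidates give three bounds on the price.

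- Any edge of $S$ has price at most $c_v(S)+a$.
- For $b=\max_{e\in S}c_v(e)$, the second candidate has at least $j$ edges and costs at most $rb\le r\,c_v(S)$ at $v$. Its price is at most $(r/j)\,c_v(S)+a$.
- Every set $Z$ meets at least $z(Z)$ classes, and $z(S)=\sum_i1/m_i\ge j^2/\Delta$ by the Cauchy–Schwarz inequality. So the third candidate has price at most $(\Delta/j^2)\,c_v(S)+a$.

We thus have a $\varphi$-oracle with $\varphi(j)=\min\{1,\,r/j,\,\Delta/j^2\}$. For $r\le\sqrt\Delta$,
$$\sum_j\varphi(j)\le\int_0^r dx+\int_r^{\Delta/r}\frac rx\,dx+\int_{\Delta/r}^\infty\frac{\Delta}{x^2}\,dx=r\left(2+\ln\frac\Delta{r^2}\right).$$
Lemma 4.2 now gives the first assertion.

For the second assertion we use an idea from [16]: with inverse polynomial probability, a random sample has an unusually large overlap with a given set. Add a fourth kind of candidate.

4. Repeat $3n^2$ times: form $B$ by choosing a uniform edge from each class independently, and take a nonempty $Z\subseteq B$ minimizing $c_v(Z)/|Z|$.

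For $S$ as above, put
$$\ell=\ln n,\qquad\lambda_j=\ln\left(e+\frac{8\ell\Delta}{j^2}\right),\qquad t=\left\lfloor\min\left\{\frac j2,\frac\ell{\lambda_j}\right\}\right\rfloor .$$
We claim that, except with probability $e^{-3n}$, some candidate has price at most
$$\left(\frac4j+\frac{2\lambda_j}{\ell}\right)c_v(S)+a.$$

If $t=0$, the coefficient exceeds 1 and a single edge suffices. Let $t\ge1$. At least $j/2$ of the classes meeting $S$ have size at most $2\Delta/j$. From these, form $t$ disjoint batches of $\lfloor j/(2t)\rfloor\ge j/(4t)$ classes each. With $x=j^2/(8t\Delta)$, a given batch contributes an edge to $B\cap S$ with probability at least
$$1-e^{-x}\ge\frac1{1+1/x}\ge e^{-\lambda_j},$$
where the last step uses $t\le\ell$.

The batches are independent, so $|B\cap S|\ge t$ with probability at least $e^{-t\lambda_j}\ge1/n$. In that event, the candidate has price at most $c_v(S)/t+a$, and $1/t\le4/j+2\lambda_j/\ell$. All $3n^2$ trials fail with probability at most $e^{-3n}$. This proves the claim.

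There are fewer than $n$ iterations, each with at most $n2^n$ useful stars. So, with probability at least $1-e^{-n}$, condition (6) holds throughout the run for
$$\varphi(j)=\min\left\{\frac4j+\frac{2\lambda_j}\ell,\ \frac\Delta{j^2}\right\}.$$
Let $J=\sqrt{\Delta\ell}\ge1$. Then
$$\sum_{j\le J}\lambda_j\le\int_0^J\ln\frac{11J^2}{x^2}\,dx=(2+\ln11)J\le\frac92J,\qquad\sum_{j>J}\frac{\Delta}{j^2}\le\frac{2\Delta}J .$$
Therefore $\sum_{j\le\Delta}\varphi(j)\le4H(\Delta)+11\sqrt{\Delta/\ell}$, and Lemma 4.2 applies. □

## 5 Fractional submodular cover

In this section, the construction of Sect. 2 gives the exact threshold in the fractional setting of [19].

**Theorem 5.1** *Fix rationals $1\le\rho\le\theta$. Consider instances of MSC/SC with curvature at most $\rho$ and $opt\le f(E)\le\theta\cdot opt$, in which each element selected by GSC has $\Delta_xf(X)/c(x)\ge1$. On these instances, GSC has ratio at most*
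$$\rho\left(1+\ln\frac\theta\rho\right).$$
*Attaining any smaller constant ratio is NP-hard, even for explicit coverage functions.*

*Proof* The upper bound is the usual analysis of the relative greedy algorithm [21]. Let $\ell_i$ be the value still uncovered after the $i$-th selected element $x_i$. The proof of Theorem 3.1 in [19] shows that
$$c(x_i)\le\min\left\{1,\frac{\rho\cdot opt}{\ell_{i-1}}\right\}(\ell_{i-1}-\ell_i).$$
Hence the greedy cost is at most
$$\int_0^{\theta\cdot opt}\min\left\{1,\frac{\rho\cdot opt}y\right\}dy=\rho\left(1+\ln\frac\theta\rho\right)opt .$$

For the lower bound, we use the coverage gap of Feige [7] in the form given by Feige, Lovász and Tetali [8]. For each $\varepsilon>0$, there are a constant $B\ge1$ and a polynomial-time reduction from 3SAT to $(U,\mathcal S)$ and $k$, with $|\mathcal S|\le Bk$ and all sets of size $|U|/k$. If the formula is satisfiable, then $k$ sets cover $U$. Otherwise, for every $t\ge0$, any $tk$ sets leave at least $(e^{-t}-\varepsilon)|U|$ elements uncovered.

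Repeat the construction in the proof of Theorem 2.1 with $\eta=\varepsilon/(\rho B)$, making two changes. First, give the pair $(u,i)$ the weight $\theta kp_i/|U|$ in $f$, so that $f(E)=\theta k$. Second, add for each pair a private element that covers only this pair and has a linear cost equal to its weight. Trading coverage against such a penalty follows Guha and Khuller [11].

The instance meets the hypotheses. Inequality (1) still holds. While some pair is uncovered, its private element gains exactly its cost. The private elements form a cover, so $opt\le f(E)$. Finally, the $f$-value of each element is at most $\theta$ times the linear part of its cost, so $f(E)\le\theta\cdot opt$.

If the formula is satisfiable, (3) gives $opt\le(1+\varepsilon)k$. Otherwise, take any cover $X$ and write $|\mathcal C_i|=t_ik$. Each pair $(u,i)$ with $u$ not covered by $\mathcal C_i$ needs its private element. Adding these costs to (4), we get
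$$c(X)\ge k\sum_ip_i\left(\rho t_i+\theta e^{-t_i}\right)-(\theta+1)\varepsilon k\ge\left(\rho\left(1+\ln\frac\theta\rho\right)-(\theta+1)\varepsilon\right)k,$$
since $\rho t+\theta e^{-t}$ is least at $t=\ln(\theta/\rho)$. As $\varepsilon$ is arbitrary, the proof is complete. □

Two questions on ST/SNC remain open. We have not determined the leading constant for widths $n^{1/2-o(1)}$. We also do not know whether explicit coverage costs of polynomially growing width are as hard as costs given by an oracle.
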